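\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theoremintro}{Theorem}
\renewcommand{\thetheoremintro}{\Alph{theoremintro}}
\newtheorem*{corollaryintro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\sc Remark}
\newtheorem{example}{\sc Example}
\newtheorem*{notation}{\sc Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\one}{\mathbf{1}}

\title[The length of a cooperative game]{The length of a cooperative game: \\ asymptotically optimal sums of iterated compositions}
\author{Claude}
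\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Laplace Mermoud and Roca i Lucio proved that the operad of cooperative games is generated by the $2$-player games, so that every game is a sum of iterated compositions of them. We determine asymptotically how many summands are needed. For $n$ large, every real $n$-player game is a linear combination of at most $2^n/(2n-35)$ iterated compositions of convex combinations of the bargaining and dictator games. Almost every game needs at least $(2^n-1)/(2n-1)$ summands, whichever $2$-player games are used. We also find the asymptotic number of summands for compositions of games with at most $k=o(n)$ players, and for compositions along any prescribed tree of bounded arity, where only groups of at most $\log_2 n$ players turn out to matter. As an application, we close, over $\R$ and $\mathbb{C}$, the asymptotic gap left by Mahajan and Tawari for sums of read-once formulas.
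\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

\subsection*{Compositions of games}
A cooperative game assigns a real worth to each coalition of a finite set of players. When a player stands for a group with its own decision rule, one is led to insert one game into another, as Shapley \cite{Sha64} and Owen \cite{Owe64} did for special classes of games. Laplace Mermoud and Roca i Lucio \cite{LR25} extended this operation to all games and showed that it defines a linear operad $\GG$. Their main structural result \cite[Theorem B]{LR25} identifies $\GG$ with Vallette's operad of commutative trialgebras \cite{Val07}. In particular, $\GG$ is generated by the three $2$-player games $d_1,d_2$ (the dictator games) and $B$ (the bargaining game).

The iterated compositions of these three games are exactly the unanimity games, which form a basis. So the resulting expression of a typical $n$-player game has $2^n-1$ terms. The purpose of this paper is to give the generation theorem a sharp quantitative form, by allowing the other $2$-player games as building blocks.

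\subsection*{The length of a game}
Call \emph{length} of a game the least number of iterated compositions of $2$-player games whose sum is that game. Let $L_2(n)$ be the largest length of an $n$-player game. An iterated composition depends on $2n-1$ parameters, which gives a lower bound on $L_2(n)$. We prove that all but a bounded number of these parameters can be put to use, for every game and not only for typical ones.

Moreover, the convex combinations of $d_1$, $d_2$ and $B$ suffice as building blocks. These are the $2$-player \emph{belief functions}. In such a game, a lottery determines whether the first player decides, the second player decides, or both must agree.

\begin{theoremintro}[Theorem \ref{thm:binary}]\label{intro:A}
For all sufficiently large $n$, every $n$-player game is a linear combination of at most $2^n/(2n-35)$ iterated compositions of $2$-player belief functions. For all $n\geq2$, almost every $n$-player game has length at least $(2^n-1)/(2n-1)$. Consequently
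\[
L_2(n)=\frac{2^{n-1}}{n}+\Theta\Big(\frac{2^n}{n^2}\Big).
\]
\end{theoremintro}

\subsection*{Larger building blocks and prescribed trees}
Define $L_k(n)$ in the same way, using games with at most $k$ players as building blocks.

\begin{theoremintro}[Theorem \ref{thm:kary}]\label{intro:B}
Uniformly for $2\leq k\leq n$,
\[
L_k(n)=\Big(1+O\Big(\frac{k+\log n}{n}\Big)\Big)\,\frac{k-1}{2^k-2}\cdot\frac{2^n}{n}.
\]
This is an asymptotic formula whenever $k=o(n)$.
\end{theoremintro}

An iterated composition follows a rooted tree, which one may read as an organization chart. In the two theorems above, the tree may change from one summand to the next. Let $L(\tau)$ be the number of summands needed in the worst case when they must all follow the same tree $\tau$. The plain parameter count can then be wrong by a constant factor. The parameters are indexed by the \emph{blocs} of $\tau$, that is, the coalitions made of some but not all of the branches at a vertex, and only the small blocs contribute.

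\begin{theoremintro}[Theorem \ref{thm:tree}]\label{intro:C}
Fix $k\geq2$. Let $\tau$ be a tree with $n$ leaves whose inner vertices have between $2$ and $k$ children. Let $\nu(\tau)$ be the number of its blocs with at most $\log_2n$ players. Then
\[
L(\tau)=\Big(1+O_k\Big(\frac1{\log n}\Big)\Big)\frac{2^n}{\nu(\tau)}.
\]
\end{theoremintro}

For instance, a binary comb needs about $2^n/n$ summands, and a balanced binary tree needs about half as many. No single binary tree reaches the error term of Theorem~\ref{intro:A}, see Proposition \ref{prop:single}. The upper bounds in Theorems \ref{intro:B} and \ref{intro:C} are also attained by linear combinations of compositions of belief functions.

\subsection*{Read-once formulas and tensor rank}
A \emph{read-once polynomial} is one computed by an arithmetic formula in which each variable occurs at most once. Mahajan and Tawari \cite{MT16} showed that every multilinear polynomial in $n$ variables is a sum of $\lceil3\cdot2^{n-4}\rceil$ read-once polynomials. They noted that $\Omega(2^n/n^2)$ summands can be necessary, and asked for this gap to be closed.

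Over $\R$ and $\mathbb C$, the best earlier upper bound known to us comes from tensor rank. Every multilinear polynomial is a sum of $2\lceil 2^n/(n+1)\rceil$ products $\prod_i(a_ix_i+b_i)$. This is due to Blekherman and Teitler \cite[Example 11]{BT15}, who use the generic rank computed in \cite{CGG11}. We improve this bound by a factor tending to $4$. No result on tensor rank can give this improvement, since a typical polynomial needs at least $2^n/(n+1)$ such products.

\begin{corollaryintro}[Corollary \ref{cor:rop}]
Over $\R$ and over $\mathbb C$, for $n$ sufficiently large, the least $m$ such that every multilinear polynomial in $n$ variables is a sum of $m$ read-once polynomials lies between $(2^n-1)/(2n-1)$ and $2^n/(2n-35)$.
\end{corollaryintro}

\subsection*{Methods and related work}
The upper bounds rest on two known ideas. The first is that a family of sums which fills a neighbourhood of the origin fills the whole space after rescaling. Blekherman and Teitler apply it to differences of two generic sums, at the cost of a factor two. For $n\times n\times n$ tensors, Buczy\'nski and Micha{\l}ek \cite{BM26} recently proved that the maximal rank is asymptotic to the generic rank.

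The second is the stationarity lemma of Blomenhofer and Casarotti \cite[Lemma 3.2]{BC23}, which they trace back to \AA dlandsvik and Nenashev and extend to joins in \cite{BC25}. It shows that generic tangent spaces are almost independent when the ambient space is an irreducible representation of the symmetry group.

Our representation is reducible, and this causes the threshold in Theorem \ref{intro:C}. We adapt the stationarity argument to obtain a spanning criterion with one inequality for each simplicial complex on the players. We verify these inequalities by averaging over permutations for Theorems \ref{intro:A} and \ref{intro:B}, and by a direct count for Theorem \ref{intro:C}. The bounded loss in Theorem \ref{intro:A} comes from an explicit linear relation built on two combs.

Our proofs do not give an efficient way to find the decompositions. We do not know whether the constant $35$ can be lowered to $1+o(1)$.

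\section{Recollections on games, trees and formulas}

This section translates iterated compositions into the language of polynomials, and then proves the lower bounds. Throughout, $N$ is a set of $n\geq2$ players and logarithms are in base $2$. \emph{Almost every} and \emph{generic} mean outside the zero set of some non-zero polynomial. For $k\geq2$ we put
\[
\kappa_k=\frac{2^k-2}{k-1}.
\]
This number increases with $k$, and $\kappa_2=2$.

\subsection{Games as multilinear polynomials}
Let $P_N$ be the real vector space with basis the monomials $x_S=\prod_{i\in S}x_i$, for $S\subseteq N$. The \emph{top coefficient} of an element of $P_N$ is that of $x_N$.

A \emph{game} is a function $v\colon2^N\to\R$ with $v(\emptyset)=0$. We identify it with its multilinear extension $\sum_S\mu^v(S)x_S$, where $\mu^v$ is the M\"obius transform of $v$, see \cite{Owe72}. The games then form the subspace $\GG(N)\subset P_N$ of polynomials without constant term. The unanimity games are the non-constant monomials, and $v(N)$ is the value $v(\one)$ at $\one=(1,\dots,1)$. A \emph{belief function} is a game whose coefficients are non-negative and sum to $1$.

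Let $\alpha$ and $\beta$ be games on disjoint sets, and write $\alpha=Q+x_iR$ with $Q,R$ free of $x_i$. The partial composition of \cite[Section 2.3]{LR25} is $\alpha\circ_i\beta=\beta(\one)Q+\beta R$. Inserting games $\beta_1,\dots,\beta_a$ at all the players of an $a$-player game $\alpha$ therefore gives
\begin{equation}\label{eq:total}
\sum_{J\subseteq\{1,\dots,a\}}\mu^\alpha(J)\prod_{j\notin J}\beta_j(\one)\prod_{j\in J}\beta_j .
\end{equation}
When $\beta_j(\one)=1$ for all $j$, this is the substitution $\alpha(\beta_1,\dots,\beta_a)$.

\begin{definition}[Gaps, free families and complexes]
The \emph{gap} of the monomial $x_S\in P_N$ is $N\setminus S$. For a family $\LL$ of subsets of $N$, the map $\pi_\LL\colon P_N\to\R^\LL$ records the coefficients of the monomials whose gap lies in $\LL$. The family $\LL$ is \emph{free} for a subspace $U\subseteq P_N$ if $\pi_\LL(U)=\R^\LL$. A \emph{complex} is a non-empty family closed under taking subsets.
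\end{definition}

Every subspace $U$ has a free family with $\dim U$ members. If $\LL$ is free for $U$, then for every family $\Delta$ we have
\begin{equation}\label{eq:free}
\dim\pi_\Delta(U)\geq|\LL\cap\Delta| .
\end{equation}

\subsection{Trees and blocs}
A \emph{tree on $N$} is a rooted tree whose leaves are labelled bijectively by $N$, and in which every inner vertex $w$ has $a_w\geq2$ children. We call $a_w$ the \emph{arity} of $w$, and we note that $\sum_w(a_w-1)=n-1$. We write $N_w$ for the set of leaves of the subtree rooted at $w$.

\begin{definition}[Composites and lengths]
A \emph{$\tau$-composite} is a game obtained by placing an $a_w$-player game at each inner vertex $w$ of the tree $\tau$ and composing them. We let $L(\tau)$ be the least $m$ such that every game on $N$ is a sum of $m$ $\tau$-composites. We let $L_k(n)$ be the least $m$ such that every game on $N$ is a sum of $m$ composites along trees with arities at most $k$.
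\end{definition}

Scalar multiples of $\tau$-composites are $\tau$-composites. By \eqref{eq:total}, every unanimity game is a $\tau$-composite of unanimity games, for every $\tau$. So these numbers are at most $2^n-1$.

\begin{definition}[Blocs]
Let $J$ be a non-empty proper subset of the children of an inner vertex $w$. The set $\bigcup_{u\in J}N_u$ is a \emph{bloc attached to $w$}. We also count $\emptyset$ as a bloc, and we denote by $\BB(\tau)$ the set of all blocs of $\tau$.
\end{definition}

\begin{lemma}\label{lem:blocs}
Let $\tau$ be a tree with arities at most $k$.
\begin{enumerate}
\item Let $C,C'$ be intersecting blocs attached to distinct vertices $w,w'$. Up to exchanging their roles, there is a child $u$ of $w'$ such that $C\subsetneq N_w\subseteq N_u\subseteq C'$.
\item We have $|\BB(\tau)|=1+\sum_w(2^{a_w}-2)\leq1+\kappa_k(n-1)$.
\item For $j\geq1$, at most $2^kn/j$ blocs have exactly $j$ elements.
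\end{enumerate}
\end{lemma}

\begin{proof}
In (1), both vertices are ancestors of a leaf in $C\cap C'$, so we may assume that $w'$ is an ancestor of $w$. Take for $u$ the child of $w'$ leading to that leaf. By (1), a non-empty bloc is attached to only one vertex, which gives (2). Again by (1), the blocs of size $j$ containing a given player are all attached to the same vertex, which gives (3).
\end{proof}

\subsection{Formulas and their tangent spaces}
It is convenient to allow constant terms.

\begin{definition}[Formula]
A \emph{formula of shape $\tau$} consists of a polynomial $F_i=a_ix_i+b_i$ at each leaf $i$, and of a multilinear polynomial in $a_w$ inputs, called the \emph{gate}, at each inner vertex $w$. We define $F_w\in P_{N_w}$ recursively, by applying the gate at $w$ to the polynomials of its children. The polynomial at the root is the \emph{output}. We use the same letter $F$ for the formula and its output.

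The formula is \emph{positive} if, at every vertex $w$, all $2^{|N_w|}$ coefficients of $F_w$ are strictly positive. Its \emph{tangent space} $T(F)\subseteq P_N$ is the span of the partial derivatives of the output with respect to the coefficients of the leaves and of the gates.
\end{definition}

Positivity is an open condition. Rescaling the root gate shows that $F\in T(F)$. If the arities are at most $k$, counting coefficients gives
\begin{equation}\label{eq:dimT}
\dim T(F)\leq2n+2^k(n-1)\leq2^{k+1}n .
\end{equation}

\begin{notation}
Let $C$ be the bloc given by a set $J$ of children of $w$. We write $\xi_C$ for the derivative of the output with respect to the coefficient, in the gate at $w$, of the product of the inputs outside $J$. The output has the form $Q+RF_w$, where $Q,R\in P_{N\setminus N_w}$ do not depend on this gate. Hence $\xi_C=R\prod_{u\notin J}F_u$, the product being over children of $w$. In particular, the gap of every monomial of $\xi_C$ contains $C$.
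\end{notation}

\begin{lemma}\label{lem:dictionary}
Every $\tau$-composite is the output of a formula of shape $\tau$. Conversely, if $F$ is a positive formula of shape $\tau$, then $F-F(0)$ is a multiple of a $\tau$-composite of belief functions.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:total} by induction. For the second, put
\[
\widehat F_w=\frac{F_w-F_w(0)}{F_w(\one)-F_w(0)} .
\]
This is a belief function whose non-constant coefficients are all positive, and $\widehat F_i=x_i$ at a leaf. Let $w$ have children $u_1,\dots,u_a$. Then $\widehat F_w=\alpha_w(\widehat F_{u_1},\dots,\widehat F_{u_a})$ for a multilinear polynomial $\alpha_w$, and evaluation gives $\alpha_w(0)=0$ and $\alpha_w(\one)=1$.

For $J\neq\emptyset$, the coefficient of $\prod_{j\in J}x_{N_{u_j}}$ in $\widehat F_w$ is $\mu^{\alpha_w}(J)$ times the product of the top coefficients of the $\widehat F_{u_j}$ for $j\in J$. Hence $\mu^{\alpha_w}(J)>0$, and $\alpha_w$ is a belief function. By \eqref{eq:total}, these substitutions are operadic compositions.
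\end{proof}

Games have no constant term. So a game which is a linear combination of $m$ outputs of positive formulas is a linear combination of $m$ composites of belief functions, along the same trees. All our upper bounds will be proved for positive formulas.

\subsection{Counting parameters}
Each complex gives a lower bound.

\begin{proposition}\label{prop:lower}
Let $\Delta$ be a complex with $N\notin\Delta$, and let $\tau_1,\dots,\tau_m$ be trees on $N$ such that
\[
\sum_{i=1}^m|\BB(\tau_i)\cap\Delta|<|\Delta| .
\]
Then almost no game is a sum of outputs of formulas of shapes $\tau_1,\dots,\tau_m$.
\end{proposition}

\begin{proof}
Call a formula \emph{reduced} if each leaf $i$ carries $x_i$ and each gate has top coefficient $1$ and constant term $0$. Its remaining coefficients are indexed by the non-empty blocs. For a dense set of formulas $F$ of shape $\tau$, every $F_w$ has a non-zero top coefficient. Removing the constant term of each $F_w$ and dividing by its top coefficient then gives $F-F(0)=\lambda F'$, with $F'$ reduced and $\lambda\in\R$.

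The map $\pi_\Delta$ kills constants, because $N\notin\Delta$. It kills $\xi_C$ for every bloc $C\notin\Delta$, because no superset of $C$ lies in $\Delta$. Thus $\pi_\Delta(F)=\pi_\Delta(\lambda F')$ depends only on $\lambda$ and on the coefficients indexed by the non-empty blocs in $\Delta$. These are $|\BB(\tau)\cap\Delta|$ parameters in all.

For a sum $f$ of $m$ such outputs, the $|\Delta|$ coordinates of $\pi_\Delta(f)$ are therefore polynomials in fewer than $|\Delta|$ parameters. They satisfy a non-trivial polynomial relation, which holds for all formulas by continuity. We conclude since $\pi_\Delta$ maps $\GG(N)$ onto $\R^\Delta$.
\end{proof}

\begin{corollary}\label{cor:lower}
Almost every $n$-player game needs at least $(2^n-1)/(1+\kappa_k(n-1))$ summands when written as a sum of outputs of formulas with arities at most $k$. The same holds for sums of composites of games with at most $k$ players.
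\end{corollary}

\begin{proof}
Take for $\Delta$ all the proper subsets of $N$. Use Lemmas \ref{lem:blocs} and \ref{lem:dictionary}, and the fact that there are finitely many trees on $N$.
\end{proof}

\section{A criterion for reaching every game}

We now reduce the upper bounds to inequalities which, like those of Proposition \ref{prop:lower}, are indexed by complexes. The idea is to perturb a linear combination of formulas whose value is zero.

\subsection{Cancelling families}

\begin{definition}[Cancelling family]
A \emph{cancelling family} $Z$ of size $s$ and shape $\tau$ is a list of $s$ positive formulas of shape $\tau$ whose outputs satisfy a linear relation with all coefficients non-zero. We write $U(Z)$ for the sum of their tangent spaces, and $Y(Z)\subseteq U(Z)$ for the span of their outputs.
\end{definition}

\begin{lemma}\label{lem:open}
Consider cancelling families with $m$ formulas in total, and suppose that their spaces $U(Z)$ span $P_N$. Then every element of $P_N$ is a linear combination of $m$ outputs of positive formulas with the same shapes.
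\end{lemma}

\begin{proof}
Adding the relations gives $\sum_{i=1}^m\lambda_iF^{(i)}=0$ with all $\lambda_i\neq0$. Consider the map $(G^{(i)})_i\mapsto\sum_i\lambda_iG^{(i)}$ on the open set of tuples of positive formulas with these shapes. It vanishes at $(F^{(i)})_i$, and its differential there has image $\sum_iT(F^{(i)})=P_N$. By the submersion theorem, its image contains a neighbourhood of $0$. Every polynomial is a multiple of an element of this neighbourhood.
\end{proof}

\subsection{Affine substitutions}
Let $\Aff\subset\mathrm{GL}(P_N)$ be the group of substitutions $x_i\mapsto a_ix_i+b_i$ with all $a_i\neq0$. It acts on formulas through their leaves, and $T(gF)=gT(F)$. Call $g$ \emph{positive} if all $a_i,b_i>0$. A positive $g$ sends a cancelling family $Z$ to a cancelling family of the same shape, with $U(gZ)=gU(Z)$.

\begin{lemma}\label{lem:invariant}
Every proper $\Aff$-invariant subspace $W$ of $P_N$ is the kernel of $\pi_\Delta$ for some complex $\Delta$.
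\end{lemma}

\begin{proof}
The scalings act on the monomials by distinct characters, so $W$ is spanned by monomials. If $x_S\in W$ and $i\in S$, the translation $x_i\mapsto x_i+1$ shows that $x_{S\setminus\{i\}}\in W$. Hence the gaps of the monomials outside $W$ form a complex.
\end{proof}

The first step of the next proof is the stationarity argument of \cite{BC23,BC25}. The remaining steps deal with the invariant subspace that it produces.

\begin{proposition}\label{prop:span}
Let $U_1,\dots,U_p$ be subspaces of $P_N$, and put $D=\sum_j\dim U_j$. Let $m_1,\dots,m_p$ be non-negative integers such that
\begin{equation}\label{eq:hall}
\sum_{j=1}^pm_j\dim\pi_\Delta(U_j)\geq|\Delta|\qquad\text{for every complex }\Delta .
\end{equation}
Then $P_N$ is a sum of subspaces $gU_j$ with $g$ positive, where each index $j$ is used at most $m_j+D$ times.
\end{proposition}

\begin{proof}
A \emph{tuple of level $r$} is a family $\mathbf g=(g_{j,i})$ in $\Aff$, indexed by $1\leq j\leq p$ and $1\leq i\leq m_j+r$. Put $V(\mathbf g)=\sum_{j,i}g_{j,i}U_j$. The dimensions of $V(\mathbf g)$ and of $V(\mathbf g)+U_j$ are constant for generic $\mathbf g$ of level $r$. Hence so is the dimension of $V(\mathbf g)\cap U_j$, which we call $e_j(r)$. It is non-decreasing in $r$ and at most $\dim U_j$. So there is some $r\leq D$ with $e_j(r)=e_j(r+1)$ for all $j$. We fix this $r$.

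\medskip

$\triangleright$ \emph{The intersections are constant.} Let $(\mathbf g,\mathbf g')$ be a generic pair of tuples of level $r$. Pass from $\mathbf g$ to $\mathbf g'$ by changing one entry at a time. Any two consecutive tuples are contained in a common generic tuple $\mathbf g''$ of level $r+1$. Their spaces $V(\cdot)\cap U_j$ lie in $V(\mathbf g'')\cap U_j$ and have the same dimension as it, so they are equal. Therefore $V(\mathbf g)\cap U_j=V(\mathbf g')\cap U_j$. Fixing a suitable $\mathbf g'$, we obtain subspaces $W_j$ such that $V(\mathbf g)\cap U_j=W_j$ for generic $\mathbf g$ of level $r$.

\medskip

$\triangleright$ \emph{An invariant subspace.} Let $W$ be the span of all $hW_j$, for $h\in\Aff$ and $1\leq j\leq p$. It is invariant. For fixed $h$, if $\mathbf g$ is generic then so is $h^{-1}\mathbf g$, and thus
\begin{equation}\label{eq:meet}
V(\mathbf g)\cap hU_j=hW_j\subseteq W .
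\end{equation}
For the same reason, \eqref{eq:meet} holds for a generic pair $(\mathbf g,h)$. Finitely many of the $hW_j$ span $W$, so $W\subseteq V(\mathbf g)$ for generic $\mathbf g$.

\medskip

$\triangleright$ \emph{Independence modulo $W$.} Let $\mathbf g$ be generic of level $r$, and let $h=g_{j,i}$ be one of its entries. Replace this entry by a new generic one, and call the result $\widetilde{\mathbf g}$. The space $V(\widetilde{\mathbf g})$ contains $W$ and all the other summands of $V(\mathbf g)$. By \eqref{eq:meet}, it meets $hU_j$ inside $W$. Hence the images of the summands $g_{j,i}U_j$ in $P_N/W$ form a direct sum.

If $W=P_N$, then $V(\mathbf g)=P_N$. Otherwise $W=\ker\pi_\Delta$ for a complex $\Delta$, by Lemma~\ref{lem:invariant}. Since $W$ is invariant, we then have
\[
\dim V(\mathbf g)/W=\sum_j(m_j+r)\dim\pi_\Delta(U_j)\geq|\Delta|=\dim P_N/W ,
\]
and again $V(\mathbf g)=P_N$. Finally, the tuples with positive entries form a non-empty open set, so $\mathbf g$ may be chosen among them.
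\end{proof}

\begin{theorem}\label{thm:criterion}
Let $Z_1,\dots,Z_p$ be cancelling families of size $s$ on $N$. Suppose that the spaces $U_j=U(Z_j)$ and the integers $m_j\geq 0$ satisfy \eqref{eq:hall}, and put $D=\sum_j\dim U_j$. Then every element of $P_N$ is a linear combination of at most $s\sum_j(m_j+D)$ outputs of positive formulas, whose shapes are among those of the $Z_j$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:open} to the families $gZ_j$ given by Proposition \ref{prop:span}.
\end{proof}

\subsection{Grafting a cancelling family into a tree}
It is enough to arrange the cancellation on a few players.

\begin{lemma}\label{lem:graft}
Let $w_0$ be a non-root inner vertex of a tree $\tau$ on $N$, and put $K=N_{w_0}$. Let $Z$ be a cancelling family whose shape is the subtree rooted at $w_0$. Let $\LL_U$ and $\LL_Y$ be families of subsets of $K$ which are free for the subspaces $U(Z)$ and $Y(Z)$ of $P_K$. Then there is a cancelling family $Z'$ of shape $\tau$, of the same size as $Z$, such that
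\[
\LL_U\ \cup\ \{C'\cup C\ :\ C'\in\LL_Y,\ \ \emptyset\neq C\in\BB(\tau),\ \ C\cap K=\emptyset\}
\]
is free for $U(Z')$.
\end{lemma}

\begin{proof}
Put $M=N\setminus K$, and $\eta_C=\prod_{i\in M\setminus C}(1+x_i)$ for $C\subseteq M$. Extend each formula $y$ of $Z$ by placing $1+x_i$ at each leaf $i\in M$, and the product of the inputs at each inner vertex outside the subtree. The new formulas are positive, with outputs $y\,\eta_\emptyset$. So they form a cancelling family $Z'$.

Varying the coefficients inside the subtree shows that $U(Z)\,\eta_\emptyset\subseteq U(Z')$. For a non-empty bloc $C\subseteq M$ we have $\xi_C=y\,\eta_C$, so $Y(Z)\,\eta_C\subseteq U(Z')$.

Now sort the gaps in the statement by their intersection with $M$. The subspace just associated with $C$ contributes only to gaps whose intersection with $M$ contains $C$. It maps onto the coordinates for which this intersection equals $C$, by the choice of $\LL_U$ and $\LL_Y$. The coordinate map is thus block triangular with surjective diagonal blocks, and so it is surjective.
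\end{proof}

\section{The length of a game when the trees may vary}

Here we prove Theorems \ref{intro:A} and \ref{intro:B}. We first show that relabelling the players takes care of the inequalities \eqref{eq:hall}. We then construct a cancelling family which wastes only a bounded number of dimensions per formula.

\subsection{Averaging over the symmetric group}

\begin{proposition}\label{prop:average}
Let $Z$ be a cancelling family of size $s$ on $N$, with arities at most $k$. Suppose that $U(Z)$ has a free family $\LL$ of $q\geq1$ sets, each of size at most $n/10$. Then every element of $P_N$ is a linear combination of at most
\[
\frac{s\,2^n}{q}+2^{k+2}\,n\,s^2\,2^{0.94n}
\]
outputs of positive formulas with arities at most $k$.
\end{proposition}

\begin{proof}
Let $r=\lfloor n/10\rfloor$, and let $E$ be the number of subsets of $N$ of size at most $r$. The binary entropy of $1/10$ is less than $0.47$, so $E\leq2^{0.47n}$.

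As $\sigma$ runs over the permutations of $N$, the indicator vectors of the families $\sigma\LL$ lie in an affine hyperplane of $\R^E$. By Carath\'eodory's theorem, their average is a convex combination of $p\leq E$ of them. Let $\sigma_1,\dots,\sigma_p$ be the corresponding permutations and $\theta_1,\dots,\theta_p$ the weights. Put $Z_j=\sigma_jZ$, so that $\sigma_j\LL$ is free for $U_j=U(Z_j)$.

Let $\Delta$ be a complex, and let $\rho_i$ be the proportion of the $i$-element subsets of $N$ which lie in $\Delta$. Deleting a random element from a random $(i+1)$-set shows that $\rho_i\geq\rho_{i+1}$. Hence $|\Delta|\leq E+\rho_r2^n$. Moreover, by \eqref{eq:free},
\[
\sum_j\theta_j\dim\pi_\Delta(U_j)\geq\sum_j\theta_j|\sigma_j\LL\cap\Delta|=\frac1{n!}\sum_\sigma|\sigma\LL\cap\Delta|=\sum_{C\in\LL}\rho_{|C|}\geq q\rho_r .
\]
We also have $\dim\pi_\Delta(U_1)\geq1$, because $\emptyset\in\Delta$ and the outputs of $Z_1$ have non-zero top coefficients. So \eqref{eq:hall} holds with
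\[
m_1=E+\lceil\theta_12^n/q\rceil,\qquad m_j=\lceil\theta_j2^n/q\rceil\quad(j\geq2).
\]
By \eqref{eq:dimT}, $D\leq2^{k+1}nsE$. Theorem \ref{thm:criterion} therefore gives at most
\[
s2^n/q+2sE+2^{k+1}ns^2E^2
\]
terms, which is within the stated bound.
\end{proof}

\subsection{A cancelling family on two combs}
Let $t\geq1$, and let $K$ be a set of $2t$ players, whose variables we call $x_0,\dots,x_{t-1},z_0,\dots,z_{t-1}$. The \emph{double comb} is the binary tree on $K$ whose non-root vertices have as leaf sets the singletons and the sets $\{x_0,\dots,x_j\}$ and $\{z_0,\dots,z_j\}$, for $j<t$.

\begin{proposition}\label{prop:combs}
There is a cancelling family $Z$ of size $s=2^{t+1}$, whose shape is the double comb, such that
\[
\dim Y(Z)=s-1\qquad\text{and}\qquad\dim U(Z)\geq s(4t-22).
\]
\end{proposition}

\begin{proof}
For $0\leq a<2^t$ with binary digits $a_i$, write $x^a=\prod_ix_i^{a_i}$, and define $z^b$ likewise. For $\lambda=1,\dots,s$, consider the formula with product gates
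\[
y_\lambda=\prod_{i=0}^{t-1}(1+\lambda^{2^i}x_i)(1+\lambda^{2^i}z_i)=\sum_{0\leq a,b<2^t}\lambda^{a+b}x^az^b .
\]
It is positive and has degree $s-2$ in $\lambda$. Its $(s-1)$-st finite difference vanishes:
\[
\sum_{\lambda=1}^s(-1)^\lambda\binom{s-1}{\lambda-1}y_\lambda=0 .
\]
So the $y_\lambda$ form a cancelling family $Z$. By interpolation, $Y(Z)$ is spanned by the coefficients of $\lambda^0,\dots,\lambda^{s-2}$. These are non-zero and have disjoint supports, so $\dim Y(Z)=s-1$.

\medskip

$\triangleright$ \emph{Splitting by degree.} Let $C$ be the leaf set of a vertex. The derivative of $y_\lambda$ with respect to the constant term at that vertex is $y_\lambda$ with the factors indexed by $C$ removed. It equals $\sum_{a,b}\varphi_C(a,b)\lambda^{a+b}x^az^b$, where $\varphi_C(a,b)$ is $1$ if $x^az^b$ has no variable in $C$, and $0$ otherwise. By interpolation, for each $0\leq d<s$ the space $U(Z)$ contains
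\[
\sum_{a\in I_d}\varphi_C(a,d-a)\,x^az^{d-a},\qquad\text{where }I_d=\{a\in\mathbb Z: 0\leq a<2^t,\ 0\leq d-a<2^t\}.
\]
The set $I_d$ is an interval of $\min(d+1,s-1-d)$ integers. Different values of $d$ involve different monomials. Hence $\dim U(Z)\geq\sum_dr_d$, where $r_d$ is the rank of the functions $a\mapsto\varphi_C(a,d-a)$ on $I_d$.

\medskip

$\triangleright$ \emph{Independence in one degree.} Fix $d$. For $0\leq j<t$, the sets $\{x_j\}$, $\{x_0,\dots,x_j\}$, $\{z_j\}$ and $\{z_0,\dots,z_j\}$ give four functions, which we call the functions of \emph{level $j$}. They are the indicators
\[
[\,\lfloor a/2^j\rfloor\text{ even}\,],\qquad[\,2^{j+1}\mid a\,],\qquad[\,\lfloor(d-a)/2^j\rfloor\text{ even}\,],\qquad[\,2^{j+1}\mid d-a\,] .
\]
These expressions define $2^{j+1}$-periodic functions on $\mathbb Z$. Write $d=2^ju+\rho$ with $0\leq\rho<2^j$. Call the pair $(d,j)$ \emph{good} if
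\[
|I_d|\geq2^{j+1}\qquad\text{and}\qquad2\leq\rho\leq2^j-2 .
\]
We claim that the functions of all the good levels, taken together, are linearly independent on $I_d$.

Suppose that there is a non-trivial relation, and let $j$ be the highest level occurring in it. The relation is $2^{j+1}$-periodic and holds on a full period, so it holds on $\mathbb Z$. Apply the operator $\varphi(a)\mapsto\varphi(a)-\varphi(a+2^j)$, which kills all the lower levels. On the range $0\leq a<2^j$, the four functions of level $j$ become
\[
1,\qquad[a=0],\qquad(-1)^u\big([a\leq\rho]-[a>\rho]\big),\qquad(-1)^u[a=\rho] .
\]
The points $0,1,\rho,\rho+1$ are distinct and lie in this range. Evaluating at $1$ and $\rho+1$ shows that the first and third coefficients vanish. Evaluating at $0$ and $\rho$ then shows that the other two vanish. This contradiction proves the claim.

\medskip

$\triangleright$ \emph{Counting the good pairs.} There are $st$ pairs $(d,j)$. For a given $j$, the first condition fails for at most $2^{j+2}$ values of $d$, so it excludes at most $2s$ pairs in all. The second condition excludes at most $2s+\sum_{j\geq2}3s/2^j=7s/2$ pairs. So at least $s(t-11/2)$ pairs are good, and each contributes $4$ to $\sum_dr_d$.
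\end{proof}

\subsection{The length of a game}
We combine the two propositions by means of the following tree. Let $n$ be large, and put $t=\lceil\log n\rceil$ and $s=2^{t+1}$, so that $2n\leq s<4n$. Split $N$ into a set $K$ of $2t$ players and eleven sets $M_1,\dots,M_{11}$ whose sizes differ by at most one. Take the double comb on $K$, and any tree $\tau_i$ with arities at most $k$ on each $M_i$. Join these twelve trees by binary vertices.

In the resulting tree, $M_i$ contains exactly $|\BB(\tau_i)|$ non-empty blocs, namely $M_i$ and the non-empty blocs of $\tau_i$. Apply Lemma \ref{lem:graft} to the family of Proposition \ref{prop:combs}, and keep only the blocs contained in some $M_i$. We obtain a cancelling family of size $s$ on $N$, with a free family of
\begin{equation}\label{eq:q}
q\ \geq\ s(4t-22)+(s-1)\sum_{i=1}^{11}|\BB(\tau_i)|
\end{equation}
sets. Each of these sets has at most $2t+n/11+1$ elements. This is at most $n/10$ for $n$ large, so Proposition \ref{prop:average} applies.

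\begin{theorem}\label{thm:binary}
For all sufficiently large $n$, every $n$-player game is a linear combination of at most $2^n/(2n-35)$ composites of $2$-player belief functions. For all $n\geq2$, almost every $n$-player game has length at least $(2^n-1)/(2n-1)$.
\end{theorem}

\begin{proof}
The lower bound is Corollary \ref{cor:lower}. For the upper bound, choose the trees $\tau_i$ binary, so that $|\BB(\tau_i)|=2|M_i|-1$. Since $s\geq2n$, the inequality \eqref{eq:q} gives
\[
q\geq s(4t-22)+(s-1)(2n-4t-11)\geq s(2n-33)-2n\geq s(2n-34).
\]
By Proposition \ref{prop:average}, every element of $P_N$ is a linear combination of at most
\[
\frac{2^n}{2n-34}+O(n^32^{0.94n})
\]
outputs of positive binary formulas. This is at most $2^n/(2n-35)$ for $n$ large. We conclude by Lemma \ref{lem:dictionary}.
\end{proof}

\begin{remark}
The building blocks in Theorem \ref{thm:binary} are normalized and non-negative. Each composite used is therefore already an iterated tensor composition in the sense of Owen \cite{Owe64}. Signs occur only in the coefficients of the linear combination.
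\end{remark}

\begin{theorem}\label{thm:kary}
There is an absolute constant $c$ such that, for all $2\leq k\leq n$,
\[
\frac{2^n-1}{1+\kappa_k(n-1)}\ \leq\ L_k(n)\ \leq\ \Big(1+c\,\frac{k+\log n}{n}\Big)\frac{2^n}{\kappa_kn}.
\]
The upper bound is attained by linear combinations of composites of belief functions.
\end{theorem}

\begin{proof}
The lower bound is Corollary \ref{cor:lower}. For the upper bound we may assume that $n$ is large, since the unanimity basis handles bounded $n$ once $c$ is large enough.

Suppose first that $k\leq n/50$. Choose $\tau_i$ with $\lfloor(|M_i|-1)/(k-1)\rfloor$ vertices of arity $k$, the other inner vertices being binary. Then $|\BB(\tau_i)|\geq\kappa_k(|M_i|-k)$, and \eqref{eq:q} gives $q\geq(s-1)\kappa_k(n-2t-11k)$. Hence
\[
\frac{s\,2^n}q\leq\Big(1+O\Big(\frac{k+\log n}n\Big)\Big)\frac{2^n}{\kappa_kn}.
\]
The second term in Proposition \ref{prop:average}, divided by $2^n/(\kappa_kn)$, is $O(n^42^{2k-0.06n})=O(n^42^{-0.02n})$. Lemma \ref{lem:dictionary} finishes this case.

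Suppose now that $k>n/50$, and choose a set $A$ of $k$ players. Write a game as $\sum_{T\subseteq N\setminus A}x_T(c_T+v_T)$, where the $c_T$ are scalars, $c_\emptyset=0$, and the $v_T$ are games on $A$. Each $v_T$ is a linear combination of two belief functions $\beta$, and $x_T\beta$ is obtained by inserting $\beta$ into a unanimity game. So $3\cdot2^{n-k}$ terms suffice. Since $2^n/(\kappa_kn)\geq2^{n-k}/100$ and $k/n>1/50$, the bound holds for $c$ large enough.
\end{proof}

\subsection{Sums of read-once polynomials}
Following \cite[Definition 1]{MT16}, the read-once polynomials are those built from the polynomials $ax_i+b$ by the operations $a(f+g)+b$ and $afg+b$, where $f$ and $g$ use disjoint sets of variables.

\begin{corollary}\label{cor:rop}
Work over $\R$ or over $\mathbb C$, and let $n$ be sufficiently large. Every multilinear polynomial in $n$ variables is a sum of at most $2^n/(2n-35)$ read-once polynomials. Some multilinear polynomials need at least $(2^n-1)/(2n-1)$ of them.
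\end{corollary}

\begin{proof}
Every read-once polynomial is the output of a binary formula, since unused variables can be attached by gates which ignore them. Conversely, a binary gate $c_0+c_1f+c_2g+c_3fg$ is either affine or equal to
\[
(f+c_2/c_3)(c_3g+c_1)+c_0-c_1c_2/c_3 .
\]
So the outputs of binary formulas are exactly the read-once polynomials.

Over $\R$, the statement now follows from Corollary \ref{cor:lower} and the proof of Theorem \ref{thm:binary}. Over $\mathbb C$, the proof of Proposition \ref{prop:lower} is unchanged. For the upper bound, the differential in Lemma \ref{lem:open} remains surjective after complexification, and we use the holomorphic submersion theorem.
\end{proof}

\section{The length of a game along a prescribed tree}

When the tree is fixed, the players can no longer be relabelled, and we check the inequalities \eqref{eq:hall} directly. The threshold has a simple source. The direction $\xi_C$ always lies in $P_{N\setminus C}$, which has dimension $2^{n-|C|}$. If $|C|$ is well above $\log n$, this space is too small to offer a new direction to each of about $2^n/n$ summands.

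\subsection{The asymptotic formula}
Recall that $\nu(\tau)$ counts the blocs with at most $\log n$ players. Singletons are blocs, so $\nu(\tau)\geq n$.

\begin{theorem}\label{thm:tree}
Fix $k\geq2$. Uniformly over the trees $\tau$ on $n$ players with arities at most $k$,
\[
L(\tau)=\Big(1+O_k\Big(\frac1{\log n}\Big)\Big)\frac{2^n}{\nu(\tau)}.
\]
The lower bound holds for almost every game. The upper bound is attained by linear combinations of $\tau$-composites of belief functions.
\end{theorem}

\begin{proof}
We may assume that $n$ is large in terms of $k$.

\medskip

$\triangleright$ \emph{The lower bound.} Call a bloc \emph{large} if it has more than $\log n$ players. Let $\Delta$ be the complex of the sets containing no large bloc. Then $|\BB(\tau)\cap\Delta|=\nu(\tau)$. Some child of the root has at least $n/k$ leaves, so $N\notin\Delta$.

By Lemma \ref{lem:blocs}(1), minimal large blocs attached to distinct vertices are disjoint. So there are at most $2^kn/\log n$ minimal large blocs. Each of them is contained in at most $2^n/n$ subsets of $N$. Hence $|\Delta|\geq2^n(1-2^k/\log n)$, and Proposition \ref{prop:lower} gives the lower bound.

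\medskip

$\triangleright$ \emph{A cancelling family.} Choose a vertex $w_0$ with at least $\log n$ leaves, all of whose children have fewer than $\log n$ leaves. Put $K=N_{w_0}$ and $M=N\setminus K$. Then $\log n\leq|K|<k\log n$, so $w_0$ is neither a leaf nor the root. The products
\[
\prod_{i\in T}(1+x_i)\prod_{i\in K\setminus T}(1+2x_i),\qquad T\subseteq K,
\]
form a basis of $P_K$, and their sum is $\prod_{i\in K}(2+3x_i)$. Together with this sum, and using product gates, they form a cancelling family $Z$ of size $s=2^{|K|}+1$ with $Y(Z)=U(Z)=P_K$.

Put $b=\lfloor\log n\rfloor-k-1$. Let $\mathcal S$ be the set of non-empty blocs contained in $M$ with at most $b$ players, and put $\nu'=|\mathcal S|$. A bloc which meets $K$ either contains $K$ or is contained in it. With Lemma \ref{lem:blocs}(3), this gives
\begin{equation}\label{eq:nu}
\nu(\tau)-\nu'\leq1+2^k|K|+(k+1)2^kn/b=O_k(n/\log n).
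\end{equation}
By Lemma \ref{lem:graft}, there is a cancelling family $Z'$ of shape $\tau$ and size $s$ such that
\[
\LL=\big\{C'\cup C\ :\ C'\subseteq K,\ C\in\mathcal S\cup\{\emptyset\}\big\}
\]
is free for $U(Z')$.

\medskip

$\triangleright$ \emph{The inequalities.} Put $m=\lceil2^{|M|}/\nu'\rceil$. We claim that every complex $\Delta'$ on $M$ satisfies
\begin{equation}\label{eq:link}
|\Delta'|\leq m\,(1+|\mathcal S\cap\Delta'|).
\end{equation}
Call the members of $\mathcal S\setminus\Delta'$ \emph{missing}, and let $j$ be their number. Suppose first that $\nu'-j<n/2$. Every singleton of $M$ belongs to $\mathcal S$, so $\Delta'$ contains fewer than $n/2$ singletons. Then $|\Delta'|\leq2^{n/2}\leq m$.

Suppose now that $\nu'-j\geq n/2$. Let $X$ be the set of vertices to which a minimal missing bloc is attached, and choose one such bloc $C_w$ for each $w\in X$. By Lemma \ref{lem:blocs}(1), the $C_w$ are pairwise disjoint.

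Every missing bloc $C$ contains a minimal one, attached to some $w\in X$. By the same lemma, $C$ is attached either to $w$, or to the parent of a vertex $u$ with $N_w\subseteq N_u$ and $|N_u|\leq b$. For a given $w$, these vertices $u$ have distinct numbers of leaves, all greater than $|C_w|$. This leaves at most $b-|C_w|+1\leq2^{b-|C_w|}$ vertices to which $C$ can be attached, and each vertex carries at most $2^k$ blocs. Therefore
\[
j\leq2^{k+b}\sum_{w\in X}2^{-|C_w|}\leq\frac n2\sum_{w\in X}2^{-|C_w|}.
\]
No member of $\Delta'$ contains one of the disjoint sets $C_w$, so
\[
\frac{|\Delta'|}{2^{|M|}}\leq\prod_{w\in X}\big(1-2^{-|C_w|}\big)\leq e^{-2j/n}\leq e^{-j/(\nu'-j)}\leq\frac{\nu'-j}{\nu'} .
\]
This proves \eqref{eq:link}.

\medskip

$\triangleright$ \emph{The upper bound.} Let $\Delta$ be a complex on $N$. For each $C'\in\Delta$ with $C'\subseteq K$, apply \eqref{eq:link} to the complex $\{C\subseteq M:C'\cup C\in\Delta\}$. Summing over $C'$ and using \eqref{eq:free}, we get
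\[
|\Delta|\leq m\,|\LL\cap\Delta|\leq m\dim\pi_\Delta(U(Z')) .
\]
So Theorem \ref{thm:criterion} applies with $p=1$ and $D\leq2^{k+1}ns$. Since $n\leq2^{|K|}\leq n^k$, the number of terms is at most
\[
s(m+D)\leq\Big(1+\frac1n\Big)\frac{2^n}{\nu'}+O_k(n^{2k+1}).
\]
We conclude by \eqref{eq:nu}, the inequality $\nu(\tau)\geq n$, and Lemma \ref{lem:dictionary}.
\end{proof}

\begin{example}
In a binary comb, the players join one at a time. Its non-empty blocs are the singletons and the proper initial segments. So $\nu(\tau)=n+O(\log n)$ and $L(\tau)\sim2^n/n$.

In a balanced binary tree, each vertex splits its leaves as evenly as possible. Only $O(n/\log n)$ vertices have more than $\log n$ leaves. So $\nu(\tau)=2n-O(n/\log n)$ and $L(\tau)\sim2^{n-1}/n$. Both trees have $2n-1$ parameters, yet the comb needs asymptotically twice as many summands.
\end{example}

\subsection{The cost of using a single tree}
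A balanced tree achieves the leading term of Theorem \ref{thm:binary}. We finish by showing that the second-order term requires several trees.

\begin{proposition}\label{prop:single}
For $n$ sufficiently large, every binary tree $\tau$ on $n$ players satisfies
\[
L(\tau)\geq\Big(1+\frac1{8(\log n+3)}\Big)\frac{2^{n-1}}n .
\]
\end{proposition}

\begin{proof}
Put $b=\log n+3$, and let $\Delta$ be the complex of the sets containing no bloc with more than $b$ players. For $n$ large, $N\notin\Delta$. The non-empty blocs of a binary tree are the leaf sets of its non-root vertices. So the minimal blocs with more than $b$ players are disjoint, and
\[
|\Delta|\geq2^n\Big(1-\frac nb\,2^{-b}\Big)=2^n\Big(1-\frac1{8b}\Big).
\]
The maximal subtrees with at most $b$ leaves partition $N$, so there are at least $n/b$ of them. Hence at least $n/b-2$ non-root vertices have more than $b$ leaves. For $n$ large, this gives
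\[
|\BB(\tau)\cap\Delta|\leq2n+1-\frac nb\leq2n\Big(1-\frac1{4b}\Big).
\]
The result follows from Proposition \ref{prop:lower}, since $(1-x)/(1-2x)\geq1+x$ for $x=1/(8b)$.
\end{proof}

\begin{thebibliography}{CGG11}

\bibitem[BC23]{BC23}
A.~T. Blomenhofer and A.~Casarotti, \emph{Nondefectivity of invariant secant varieties}, arXiv:2312.12335.

\bibitem[BC25]{BC25}
A.~Blomenhofer and A.~Casarotti, \emph{On defectivity of joins, reducible secants and Fr\"oberg's conjecture}, arXiv:2509.10443.

\bibitem[BM26]{BM26}
J.~Buczy\'nski and M.~Micha{\l}ek, \emph{The asymptotics of maximal rank of three-way tensors}, arXiv:2611.34052.

\bibitem[BT15]{BT15}
G.~Blekherman and Z.~Teitler, \emph{On maximum, typical and generic ranks}, Math. Ann. \textbf{362} (2015), 1021--1031. Numbering as in arXiv:1402.2371.

\bibitem[CGG11]{CGG11}
M.~V. Catalisano, A.~V. Geramita and A.~Gimigliano, \emph{Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\geq5$}, J. Algebraic Geom. \textbf{20} (2011), 295--327.

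\bibitem[LR25]{LR25}
D.~Laplace Mermoud and V.~Roca i Lucio, \emph{The algebraic structures of social organizations: the operad of cooperative games}, arXiv:2507.01969.

\bibitem[MT16]{MT16}
M.~Mahajan and A.~Tawari, \emph{Sums of read-once formulas: How many summands suffice?}, arXiv:1603.02605. Journal version: Theoret. Comput. Sci. \textbf{708} (2018), 34--45.

\bibitem[Owe64]{Owe64}
G.~Owen, \emph{Tensor composition of nonnegative games}, in Advances in Game Theory, Ann. of Math. Studies \textbf{52}, Princeton University Press, 1964.

\bibitem[Owe72]{Owe72}
G.~Owen, \emph{Multilinear extensions of games}, Management Sci. \textbf{18} (1972), P64--P79.

\bibitem[Sha64]{Sha64}
L.~S. Shapley, \emph{Solutions of compound simple games}, in Advances in Game Theory, Ann. of Math. Studies \textbf{52}, Princeton University Press, 1964.

\bibitem[Val07]{Val07}
B.~Vallette, \emph{Homology of generalized partition posets}, J. Pure Appl. Algebra \textbf{208} (2007), 699--725.

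\end{thebibliography}

\end{document}
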